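# When Does Coordination by Weighted Projection Help?

Claude

*Autonomous unpublished manuscript*

### Coordinating Less Often Can Be Necessary for Learning

## Abstract

The CoOL algorithm of Hirnschall, Singla, Tschiatschek and Krause couples $K$ online learners by projecting their parameters onto a convex set. Skipping projections is normally viewed as saving computation at some cost in regret. We show that skipping them can be necessary for learning. For every convex structure on bounded scalar tasks, we determine whether CoOL can achieve regret $o(T)$ uniformly in $K$. Apart from structures that need no coordination, three dimensions decide the answer:

- the eluder dimension, if tasks arrive in arbitrary order;
- the star number, if tasks arrive at random and learners coordinate in every round;
- the fat-shattering dimension, if tasks arrive at random and coordination is sporadic.

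If the star number is infinite, worst-case regret grows at least linearly in the number of coordinations. For tasks that are close to a common mean, coordinating every $B$ rounds has best-tuned regret $\tilde\Theta(T/\sqrt B+\sqrt{TB})$. For that structure, always coordinating is as bad as never coordinating.

## 1 Introduction

A system that serves many related tasks should learn them faster together than separately. Hirnschall et al. (2017) proposed a simple way to do this. Each task has its own gradient learner, and a coordinator occasionally projects all parameters onto a convex set $S^*$ that describes how the tasks are related. Tasks that have been seen more often get more weight in the projection.

Their general regret bound is of order $\sqrt{KT}$ for every $S^*$, which independent learners also achieve. They prove an improvement in one case: a shared parameter, a fixed loss, and tasks arriving in long batches. In their experiments, regret falls as the rate of coordination rises. We ask whether this is a general law. *Is more coordination always better, and which structures can the projection exploit?*

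### 1.1 Motivating applications

**Many similar users.** A personalization service may have about as many users as interactions. A standard assumption is that the users' parameters lie near a common mean (Evgeniou & Pontil, 2004). A bound of $\sqrt{KT}$ is vacuous here, although regret $O(\sqrt T)$ is possible.

**Switching costs along a line.** Suppose items are ranked, and the cost of moving a user from item $i$ to item $j$ is $(y_j-y_i)_+$ for an unknown nondecreasing $y$. These costs form a convex family of hemimetrics whose statistical complexity does not grow with the number of items.

In both applications, projecting in every round loses the benefit of the structure, and projecting rarely recovers it.

### 1.2 Our Approach

**Weights must be small.** A few observations must be able to move many tasks. This forces the total weight to be $o(T)$, so a single step on a new task is large.

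**Single steps are overfitted.** If $S^*$ can absorb a noisy step by a spike at that one task, the projection produces the spike. A learnable set cannot always fit one more random sign while keeping everything it already fits. So the projection gives up part of what was learned.

**Batches are not overfitted.** A learnable set cannot fit many random signs at once. Noise therefore cancels when many steps precede one projection.

### 1.3 Main Contributions

We classify the convex structures that weighted projection can exploit (Theorem 3). The lower bounds hold for all concave count-based weights, all schedules and all tie-breaking rules. The matching positive results use the original square-root weights. The central step is that every coordination costs a constant amount of regret when the star number is infinite (Theorem 2(d)). For the common-mean structure we determine the whole curve of regret against coordination period, up to a logarithm (Theorem 4).

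## 2 Preliminaries

### 2.1 The Model and Protocol

**Tasks.** Let $X$ be an infinite set of possible tasks. A *structure* is a nonempty convex set $F\subseteq[0,1]^X$ that is closed in the product topology. An instance uses a finite set $Z\subset X$ of $K$ tasks, and $S^*$ is the restriction of $F$ to $Z$.

**Protocol.** In round $t\le T$ a task $z^t\in Z$ arrives and its learner predicts $w^t_{z^t}$. The adversary chooses a convex 1-Lipschitz loss $l^t:\mathbb R\to\mathbb R$, and the learner observes a subgradient $g^t$ at its prediction. Let $\tau^t_z$ be the number of visits to $z$ in rounds $1,\dots,t$.

**Order of tasks.** In *arbitrary order*, the adversary picks $z^t$. In *random order*, the tasks are i.i.d. from an unknown distribution $P$ on $Z$. In both cases the losses may depend on the past and on the current task.

### 2.2 Relationship of the tasks

We use three standard dimensions, each at a scale $\epsilon>0$.

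- The **fat-shattering dimension** is the largest $m$ for which there are tasks $x_1,\dots,x_m$ and levels $a_1,\dots,a_m$ with the following property. For each $\sigma\in\{\pm1\}^m$, some $f\in F$ has $\sigma_i(f(x_i)-a_i)\ge\epsilon$ for all $i$.
- The **star number** $\mathfrak s(\epsilon)$ is the largest $m$ for which there are $x_1,\dots,x_m$ and $f_0,\dots,f_m\in F$ such that, for all $i\ge1$,
$$|f_i(x_i)-f_0(x_i)|>\epsilon,\qquad \sum_{j\ne i}(f_i(x_j)-f_0(x_j))^2\le\epsilon^2.$$
- The **eluder dimension** $\mathfrak e(\epsilon)$ is the largest $m$ for which there are $x_1,\dots,x_m$ and $h_1,\dots,h_m\in F-F$ such that, for all $i$,
$$|h_i(x_i)|>\epsilon,\qquad \sum_{j<i}h_i(x_j)^2\le\epsilon^2.$$

We call a dimension *finite* if it is finite at every scale. We also use the Rademacher complexity
$$\mathrm{Rad}(n)=\sup_P\ \mathbf E\sup_{f\in F}\sum_{i\le n}\sigma_if(x_i),$$
where $P$ is finitely supported, the $x_i$ are i.i.d. from $P$, and the $\sigma_i$ are independent fair signs.

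Call $F$ **$\gamma$-broad** if, for every $n$, two of its members differ by at least $\gamma$ on $n$ tasks. Call it *broad* if this holds for some $\gamma>0$.

Only broad structures need coordination. Indeed, suppose any two members differ by $\gamma$ or more on at most $n(\gamma)$ tasks. Start independent learners at some $f_0\in F$ with step size $1/\sqrt T$, and replace the comparator by $f_0$ wherever the two are within $\gamma$. The usual gradient descent bound gives regret at most $\gamma T+(n(\gamma)+1)\sqrt T/2$. If $F$ is not broad, this holds for every $\gamma$, so the regret is $o(T)$.

### 2.3 Objective

The regret is
$$\max_{u\in S^*}\sum_{t\le T}\big(l^t(w^t_{z^t})-l^t(u_{z^t})\big).$$
Let $R_{\rm rand}$ and $R_{\rm arb}$ be the supremum of its expectation over all finite $Z$ and all adversaries, in random and arbitrary order respectively. Clearly $R_{\rm rand}\le R_{\rm arb}$. A bound of $o(T)$ means that the time needed to reach a given average regret does not depend on the number of tasks.

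## 3 Methodology

### 3.1 CoOL with General Weights

A *weight rule* is a concave nondecreasing function $\varphi$ with $\varphi(0)=0<\varphi(1)$. Put
$$\|x\|_t^2=\sum_z\varphi(\tau^t_z)x_z^2,\qquad \lambda=\varphi(1),\qquad \kappa=\varphi(T)/T.$$
A *schedule* is a sequence $\xi\in\{0,1\}^T$, and $N=\sum_t\xi^t$ is its number of coordinations. It has *period $B$* if $\xi^t=1$ exactly at the multiples of $B$. The learners' local solution space is a closed interval $I\supseteq[0,1]$.

> **Algorithm 1 (CoOL).** Start at some $w^1\in S^*$. In round $t$:
> 1. Set $\tilde w^{t+1}=w^t-g^te_{z^t}/\varphi(\tau^t_{z^t})$, where $e_z$ is the unit vector of task $z$.
> 2. If $\xi^t=1$, choose $w^{t+1}\in\arg\min_{w\in S^*}\|w-\tilde w^{t+1}\|_t$.
> 3. If $\xi^t=0$, obtain $w^{t+1}$ by clipping coordinate $z^t$ of $\tilde w^{t+1}$ to $I$.

With $\varphi(\tau)=\sqrt\tau/\eta$, this is the algorithm of Hirnschall et al. with exact projections.

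### 3.2 Remarks

Unseen tasks have weight zero, so the projection need not be unique. All our bounds hold for every starting point and every tie-breaking rule that uses only past observations.

A *configuration* consists of these two choices together with $\varphi$, $\xi$ and $I$. It may depend on $F$ and $T$. The adversary knows the configuration, including the schedule.

A configuration is *wide* if $I\supseteq[-T/\lambda,1+T/\lambda]$, so that clipping never occurs. Our upper bound for sporadic coordination uses this choice of $I$.

## 4 Theoretical Guarantees

All proofs are in the Appendix. Throughout, $T\ge2$ and $B$ is an integer in $[1,T]$.

### 4.1 Generic Bounds

**Theorem 1 (upper bounds).**

(a) *For a wide configuration with period $B$,*
$$R_{\rm rand}\le\frac{\lambda T}2+2\Big(1+\frac2\kappa\Big)B(1+\ln T)+24\,\frac TB\,\mathrm{Rad}(B).$$
*The same bound holds in expectation for independent $\xi^t\sim\mathrm{Bernoulli}(1/B)$.*

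(b) *If $N=T$, then for every $\epsilon>0$,*
$$R_{\rm rand}\le\frac{\lambda T}2+1+\epsilon T+\frac{4\mathfrak s(\epsilon)}{\epsilon^2}\Big(\sqrt{8T/\kappa}+4\sum_{n=1}^{T-1}\frac{\mathrm{Rad}(n)}n\Big).$$

(c) *If $N=T$, then for every integer $J\ge1$,*
$$R_{\rm arb}\le\frac{\lambda T}2+2^{-J}T+\Big(1+\frac8\kappa\Big)\sum_{j=1}^J\mathfrak e(2^{-j}).$$

**Theorem 2 (lower bounds).** *Let $F$ be $\gamma$-broad and put $c_0=10^{-4}\gamma^3$. Every configuration satisfies the following.*

(a) $R_{\rm rand}\ge c_0\min(1,\lambda)\,T$.

(b) $R_{\rm rand}\ge\gamma T/(6\sqrt{N+1})$.

(c) $R_{\rm arb}\ge c_0(T-1-N)$.

(d) *If $\mathfrak s(\epsilon)\ge T$ and $\mathrm{Rad}(M)\le\epsilon M/16$ for some integer $M\ge1$, then*
$$R_{\rm rand}\ge\min\Big(\frac{c_0\epsilon}{16},\frac{\epsilon^2}{64M}\Big)(N-1).$$

Each of these lower bounds uses at most $T$ tasks. Part (c) charges a constant for each coordination that is skipped, while part (d) charges a constant for each one that is performed.

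### 4.2 Sporadic versus Frequent Coordination

**Theorem 3 (classification).** *Let $F$ be broad, and choose one configuration for each horizon $T$.*

(a) *$R_{\rm rand}=o(T)$ is achievable if and only if the fat-shattering dimension is finite. If it is not finite, no algorithm achieves this.*

(b) *$R_{\rm rand}=o(T)$ is achievable with $N=T$ if and only if the star number is finite. If it is not finite, then $R_{\rm rand}=o(T)$ forces $N=o(T)$.*

(c) *$R_{\rm arb}=o(T)$ is achievable if and only if the eluder dimension is finite. Achieving it forces $N=T-o(T)$.*

*All three positive statements hold with $\varphi(\tau)=\sqrt\tau/\eta$ and $\eta=T^{1/4}$.*

The three conditions differ on natural structures. Define the common-mean structure
$$F_{\rm mean}=\{c\mathbf 1+y:\ c\in[\tfrac14,\tfrac34],\ \|y\|_2\le\tfrac14\}.$$
The table shows when CoOL can achieve regret $o(T)$.

| Structure | Arbitrary order | Random order, every round | Random order, sporadic |
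|---|---|---|---|
| Shared parameter | yes | yes | yes |
| Monotone functions on $\mathbb R$ | no | yes | yes |
| $F_{\rm mean}$; switching costs along a line | no | no | yes |
| All bounded hemimetrics | no | no | no |

### 4.3 Bounds for Specific Settings

Frequent coordination can fail even when the losses are purely stochastic.

**Corollary 1.** *Let $F$ be broad, with $\mathfrak s(\epsilon)=\infty$ for some $\epsilon$ and $\mathrm{Rad}(n)=O(\sqrt n)$. Use a wide configuration with $\varphi(\tau)=\sqrt\tau/T^{1/4}$, and coordinate in each round with probability $\alpha$. For all large $T$ there is an instance with $T$ tasks such that:*

- *the pairs $(z^t,l^t)$ are i.i.d., and one member of $S^*$ minimizes the expected loss of every task;*
- *the expected regret is $\Omega(T)$ for $\alpha=1$;*
- *the expected regret is $O(T^{11/12}\log T)$ for $\alpha=1/\lceil T^{1/6}\rceil$.*

For the common-mean structure, Theorem 1(a) is tight up to a logarithm at every period.

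**Theorem 4.** *Let $R(B)$ be the infimum of $R_{\rm rand}$ on $F_{\rm mean}$ over wide configurations with period $B$. There are absolute constants $c,C>0$ such that*
$$c\Big(\frac T{\sqrt B}+\sqrt{TB}\Big)\le R(B)\le C\Big(\frac T{\sqrt B}+\sqrt{TB}\,\log T\Big).$$

So the regret is linear at both $B=1$ and $B=T$, and it is $\tilde\Theta(T^{3/4})$ at $B\approx\sqrt T$. The term $T/\sqrt B$ is caused by the projection. Centralized gradient descent on the pair $(c,y)$ has regret $O(\sqrt T)$ in any order.

The square-root rule suffices for the classification, but it does not give the best rates.

**Corollary 2.** *For a shared parameter in $[0,1]$, the rule $\sqrt\tau/\eta$ has $R_{\rm rand}=\Omega(T^{3/4})$ for every $\eta$ and every schedule. A linear rule with $N=T$ has $R_{\rm arb}=O(\sqrt{T\log T})$.*

## 5 Related Work

**Coordination and infrequent projection.** The model, the algorithm and sporadic coordination are due to Hirnschall et al. (2017). Our results concern many tasks and do not contradict their experiments with $K=90$. Mahdavi et al. (2012) avoid projections to save computation. Dekel et al. (2012) show that mini-batching need not harm regret on smooth stochastic problems. Duchi & Ruan (2021) observe that projected stochastic gradient steps can fail to identify active constraints, which is a related effect in fixed dimension. We know of no earlier characterization of the sets on which frequent projection prevents learning.

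**Combinatorial dimensions.** The eluder dimension is due to Russo & Van Roy (2013), whose counting argument we use in Theorem 1(c). The star number is due to Hanneke & Yang (2015), and its scale-sensitive form to Foster et al. (2021). Lemma 3 is a variant of their bounds on disagreement regions. Lemma 4 adapts to real values the Ramsey argument that Li et al. (2022) gave for binary classes. Those works use the dimensions to measure the cost of exploration or of labels. Here feedback is free, and the dimensions decide whether a projection method learns.

**Random inputs with adversarial losses.** Random order is the hybrid model of Lazaric & Munos (2012). When $\mathrm{Rad}(n)=O(n^q)$ with $q\ge1/2$, Wu et al. (2024) obtain regret $\tilde O(T^{(2-q)/(3-2q)})$, calling a risk-minimization oracle in every round. Theorem 1(a) with linear weights and $B\approx T^{1/(3-2q)}$ gives the same exponent with $O(\sqrt T)$ projections in total. Other algorithms can be faster; see Buzaglo & Hazan (2026) for binary classes. We claim no new minimax rate for that model.

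## 6 Conclusions

The right rate of coordination depends on both the structure and the order of tasks. Under arbitrary order, CoOL must coordinate in almost every round. Under random order with an infinite star number, it must coordinate in a vanishing fraction of rounds, and doing so handles every structure that any algorithm can learn. Our results cover scalar tasks, exact projections and weights that depend only on counts. We have not treated weights designed from the geometry of $S^*$.

---

## A Outline of the Supplement

Appendix B fixes notation and Appendix C proves five lemmas. Appendices D and E prove Theorems 1 and 2. Appendix F proves Theorem 3, the table and the corollaries. Appendix G proves Theorem 4.

## B Preliminaries

### B.1 Rademacher Complexity

We use three standard facts.

1. $\mathrm{Rad}(n)$ is nondecreasing and subadditive, and $\mathrm{Rad}(n)/n$ is nonincreasing. The same is true for each fixed $P$.
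2. $\mathrm{Rad}(n)=o(n)$ if and only if the fat-shattering dimension is finite (Alon et al., 1997, with symmetrization).
3. Write $P|h|=\mathbf E_{x\sim P}|h(x)|$. Symmetrization and contraction (Ledoux & Talagrand, 1991) give, for either sign,
$$\mathbf E\sup_{h\in F-F}\pm\sum_{i\le n}\big(|h(x_i)|-P|h|\big)\le4\,\mathrm{Rad}(n).\tag{1}$$

### B.2 Notation

By concavity, the increments of $\varphi$ are at most $\lambda$, and for $1\le\tau\le\tau'\le T$,
$$\kappa\tau\le\varphi(\tau)\le\lambda\tau,\qquad \varphi(\tau')/\varphi(\tau)\le\tau'/\tau.$$

Let $t_0=0$ and let $t_1<t_2<\cdots$ be the coordination rounds. If $\xi^T=0$, append a coordination at $T$, which changes no prediction. Block $k$ is $J_k=(t_{k-1},t_k]$ and has length $b_k$. Put $v^k=w^{t_k+1}\in S^*$ and $\Delta^k=v^k-v^{k-1}$.

The *effective gradient* $G^k$ of block $k$ has coordinates
$$G^k_z=\varphi(\tau_z^{t_k})\,\big(v^{k-1}_z-\tilde w_z^{t_k+1}\big).$$
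For $t\in J_k$, let $\rho_t$ be the number of later visits to $z^t$ in $J_k$, divided by $\tau^t_{z^t}$. Adding up the local steps gives
$$G^k=\sum_{t\in J_k}m_tg^te_{z^t},\qquad 0\le m_t\le1+\rho_t.\tag{2}$$
Here $m_{t_k}=1$, and all $m_t\ge1$ if the configuration is wide.

In random order, the inequality $\mathbf E[1/(1+\mathrm{Bin}(t-1,p))]\le1/(tp)$ gives
$$\mathbf E\rho_t\le(t_k-t)\sum_{z:P(z)>0}\frac{P(z)^2}{tP(z)}=\frac{t_k-t}t.\tag{3}$$

For $a\in S^*$ define
$$D_k(a)=\tfrac12\|v^{k-1}-a\|_{t_k}^2-\tfrac12\|v^k-a\|_{t_k}^2.$$
Members of $S^*$ lie in $[0,1]^Z$, so
$$\|v^{k-1}-a\|^2_{t_k}\le\|v^{k-1}-a\|^2_{t_{k-1}}+\lambda b_k.\tag{4}$$
Telescoping gives, for every $n$,
$$\sum_{k\le n}D_k(a)\le\lambda T/2.\tag{5}$$

## C Lemmas

**Lemma 1.** *For all $a,u\in S^*$,*
$$\langle G^k,v^k-a\rangle\le D_k(a)-\tfrac12\|\Delta^k\|_{t_k}^2,\tag{6}$$
$$\langle G^k,v^k-u\rangle\le D_k(a)+\tfrac12\|u-a\|_{t_k}^2.\tag{7}$$

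*Proof.* First-order optimality of $v^k$ gives
$$\langle G^k,v^k-u\rangle\le\langle\Delta^k,u-v^k\rangle_{t_k}=D_k(a)-\tfrac12\|\Delta^k\|^2_{t_k}+\langle\Delta^k,u-a\rangle_{t_k}.$$
Taking $u=a$ gives (6). Applying $\langle x,y\rangle\le\frac12\|x\|^2+\frac12\|y\|^2$ to the last term gives (7). ∎

**Lemma 2.** *If the configuration is wide or $N=T$, the regret is at most*
$$\frac{\lambda T}2+\Big(1+\frac1\kappa\Big)\sum_t\rho_t+\sum_kY_k,\qquad Y_k=\sum_{t\in J_k}|\Delta^k_{z^t}|-\frac\kappa2\sum_{s\le t_k}(\Delta^k_{z^s})^2.$$

*Proof.* By convexity, the regret against $u$ in block $k$ is at most
$$\sum_{t\in J_k}g^t(w^t-v^{k-1})_{z^t}-\sum_{t\in J_k}g^t\Delta^k_{z^t}+\sum_{t\in J_k}g^t(v^k-u)_{z^t}.$$
The step in round $s$ has size at most $1/(\kappa\tau^s_{z^s})$. It enters the first sum once for each later visit to $z^s$ in the block. So the first sum is at most $\sum_{s\in J_k}\rho_s/\kappa$.

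By (2), the third sum is at most $\langle G^k,v^k-u\rangle+\sum_{t\in J_k}\rho_t$. Now apply (6) with $a=u$, use $\varphi(\tau)\ge\kappa\tau$, and sum over blocks with (5). ∎

**Lemma 3.** *Fix $w\in S^*$ and $r>0$. Let $E$ be the set of tasks $z$ for which some $v\in S^*$ has $|v_z-w_z|>\epsilon$ and $P|v-w|\le r$. Then $P(E)\le4\mathfrak s(\epsilon)r/\epsilon^2$.*

*Proof.* Fix a witness $v$ for each task in $E$. Draw $m=\lfloor\epsilon^2/(2r)\rfloor+1$ tasks $x_i$ independently from $P$. Call $i$ good if $x_i\in E$ and its witness satisfies $\sum_{j\ne i}(v-w)_{x_j}^2\le\epsilon^2$.

Given $x_i\in E$, this sum has mean at most $(m-1)r\le\epsilon^2/2$. So $i$ is good with probability at least $P(E)/2$. The good indices form a star centered at $w$. Hence $mP(E)/2\le\mathfrak s(\epsilon)$. ∎

**Lemma 4.** *If $\mathfrak e(\epsilon)=\infty$, then $\mathfrak s(\epsilon/4)=\infty$ or every algorithm has $R_{\rm arb}=\Omega(T)$.*

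*Proof.* Call $(a,b,c)$ a *pattern* if, for all $m$ and all $\delta>0$, there are $x_1,\dots,x_m$ and $f_1,\dots,f_m\in F$ such that $f_i(x_j)$ is within $\delta$ of $a$ for $j<i$, of $b$ for $j=i$, and of $c$ for $j>i$.

Take a long eluder sequence, with $h_i=f_i-f_i'$. Color each pair $i<j$ by the values $f_j(x_i),f_i(x_i),f_i(x_j)$ and their primed versions, all rounded to multiples of $1/m$. Ramsey's theorem gives $m+1$ indices whose pairs share one color $(a_m,b_m,c_m,a_m',b_m',c_m')$. Discard the last index. The eluder conditions imply
$$|b_m-b'_m|\ge\epsilon-2/m,\qquad|a_m-a'_m|\le2/m+\epsilon/\sqrt{m-1}.$$
Along a convergent subsequence we obtain two patterns with $a=a'$ and $|b-b'|\ge\epsilon$. One of them, say $(a,b,c)$, has $|b-a|\ge\epsilon/2$.

Suppose $c=a$. For small $\delta$, the pairs $(x_i,f_i)$ with $i<m$ form a star at scale $\epsilon/4$ centered at $f_m$. Since $m$ is arbitrary, $\mathfrak s(\epsilon/4)=\infty$.

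Suppose $c\ne a$. Take $m=2^{T+1}$ and run a binary search over the odd indices. In each round, present the task $x_j$ whose even index $j$ splits the remaining candidates in half. Use the loss $\sigma w$ for a fair sign $\sigma$, and keep the half on which $\sigma f_i(x_j)$ is smaller. Any learner has expected loss $0$. The surviving function has expected loss at most $-T(|a-c|/2-\delta)$. ∎

**Lemma 5.** *If the star number is finite, so is the fat-shattering dimension.*

*Proof.* Suppose $x_1,\dots,x_m$ are shattered at scale $\epsilon$ with levels $a$. The restriction of $F$ to these tasks is compact and convex. Its support function at $y$ is at least $\langle y,a\rangle+\epsilon\|y\|_1$, so it contains $a+[-\epsilon,\epsilon]^m$. The points $a$ and $a+\epsilon e_i$ show that $\mathfrak s(\epsilon/2)\ge m$. ∎

## D Proof of Theorem 1

In each part we bound the terms in Lemma 2.

**Part (a).** Condition on the schedule. Fix a block and write $b=b_k$ and $n=t_k$. Since $\frac\kappa2x^2\ge\frac bn|x|-\frac{b^2}{2\kappa n^2}$,
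$$Y_k\le\frac{b^2}{2\kappa n}+\sup_{h\in F-F}\Big(\sum_{t\in J_k}|h(z^t)|-\frac bn\sum_{s\le n}|h(z^s)|\Big).$$
Add and subtract $bP|h|$. By (1), the supremum has expectation at most
$$4\,\mathrm{Rad}(b)+4\tfrac bn\mathrm{Rad}(n)\le8\,\mathrm{Rad}(b).$$

Let $b(t)$ be the length of the block containing $t$. Using (3) and $b^2/n\le\sum_{t\in J_k}b/t$, the expected regret is at most
$$\frac{\lambda T}2+\Big(1+\frac2\kappa\Big)\sum_t\frac{b(t)}t+8\sum_k\mathrm{Rad}(b_k).$$
For both schedules, $\mathbf E\,b(t)\le2B$ and the expected number of blocks is at most $1+T/B$. Subadditivity gives $\mathrm{Rad}(b_k)\le(1+b_k/B)\mathrm{Rad}(B)$, and the claim follows.

**Part (b).** Now every block is a single round, $\rho_t=0$ and $Y_t\le1$. Let $t\ge2$ and $n=t-1$. If $Y_t>\epsilon$, then $|\Delta^t_{z^t}|>\epsilon$ and $\sum_{s\le n}(\Delta^t_{z^s})^2\le2/\kappa$. By Cauchy–Schwarz, this implies $P|\Delta^t|\le r_t$, where
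$$r_t=\sqrt{\frac2{\kappa n}}+\sup_{h\in F-F}\Big(P|h|-\frac1n\sum_{s\le n}|h(z^s)|\Big).$$
Both $r_t$ and $w^t$ are determined before $z^t$ is drawn. Lemma 3 and (1) therefore give
$$\Pr(Y_t>\epsilon)\le\frac{4\mathfrak s(\epsilon)}{\epsilon^2}\Big(\sqrt{\frac2{\kappa n}}+\frac{4\,\mathrm{Rad}(n)}n\Big).$$
Sum $\mathbf EY_t\le\epsilon+\Pr(Y_t>\epsilon)$ over $t\ge2$, and add $Y_1\le1$.

**Part (c).** Fix $\epsilon=2^{-j}$. Consider the rounds with $Y_t>0$ and $|\Delta^t_{z^t}|\in(\epsilon,2\epsilon]$. Each of them has $\sum_{s<t}(\Delta^t_{z^s})^2\le4\epsilon/\kappa$.

Assign these rounds, in order, to $\lfloor4/(\kappa\epsilon)\rfloor+1$ lists. Put round $t$ in a list whose current members $s$ satisfy $\sum_s(\Delta^t_{z^s})^2\le\epsilon^2$. Such a list exists by averaging.

Each list is an eluder sequence, so it has at most $\mathfrak e(\epsilon)$ members. These rounds thus contribute at most $(8/\kappa+2\epsilon)\mathfrak e(\epsilon)$ to $\sum_tY_t$. Sum over $j\le J$. Every remaining round has $Y_t\le2^{-J}$. ∎

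## E Proof of Theorem 2

### Part (a): large weights slow the learners

Let $n=\lfloor T/2\rfloor$ and $\mu=\min(1,\lambda)$. Take $f,f'\in F$ that differ by at least $\gamma$ on $n$ tasks, and let $P$ be uniform on those tasks. Draw $u$ uniformly from $\{f,f'\}$. The loss is zero in the first $n$ rounds and $|w-u_{z^t}|$ afterwards. The regret is at least the learners' total loss.

Let $a=w^{n+1}\in S^*$, and let $V$ be the set of tasks seen by round $n$. We have $\mathbf E|V|\ge n/2$, and $u$ is independent of $(a,V)$. Hence
$$\frac1n\mathbf E\sum_{z\in V}|a_z-u_z|\ge\gamma/4.$$

Fix $t=n+1+j$ with $0\le j<n$. Let $v$ be the latest output of a projection before round $t$, or $w^1$ if there is none. By (6),
$$\|v^k-a\|^2_{t_k}\le\|v^{k-1}-a\|_{t_k}^2+2\|G^k\|_1.$$
Apply this to the blocks that end in rounds $n+1,\dots,t-1$. The first of them starts from $a$, and if there are none then $v=a$. These blocks contain at most $j$ rounds after round $n$, and each such round $s$ has $\mathbf E\rho_s\le1$ by (3). With (2) and (4), we get $\mathbf E\|v-a\|_n^2\le\lambda j+4j$.

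Tasks in $V$ have weight at least $\lambda$, and local steps have size at most $1/\lambda$. Therefore
$$\mathbf E\sum_{z\in V}(v_z-a_z)^2\le5j/\mu,\qquad\|w^t-v\|_1\le j/\mu.$$
The expected loss in round $t$ is thus at least
$$\frac\gamma4-\sqrt{\frac{5j}{\mu n}}-\frac j{\mu n}.$$
This is at least $\gamma/8$ for $0\le j\le\gamma^2\mu n/400$. The total is at least $\gamma^3\mu n/3200\ge c_0\mu T$.

### Part (b): long blocks leave predictions stale

Let $P$ be uniform on $T$ tasks where $|f-f'|\ge\gamma$, and let $\theta_z$ be the sign of $f(z)-f'(z)$. Draw a fair sign $\sigma_k$ for each block. The first visit to $z$ in block $k$ has loss $\sigma_k\theta_zw$, and later visits in that block have loss zero.

At a first visit the prediction is $v_z^{k-1}$, which is independent of $\sigma_k$. So the learners have expected loss zero. The total losses of $f$ and $f'$ also have mean zero. They differ by $\sum_k\sigma_kd_k$, where $d_k$ is at least $\gamma$ times the number of distinct tasks in block $k$. In particular $\mathbf Ed_k\ge\gamma b_k/2$.

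There are at most $N+1$ blocks. By Khintchine's inequality and Cauchy–Schwarz, the expected regret is at least
$$\tfrac12\mathbf E\Big|\sum_k\sigma_kd_k\Big|\ge\frac{\mathbf E\sum_kd_k}{2\sqrt2\sqrt{N+1}}\ge\frac{\gamma T}{6\sqrt{N+1}}.$$

### Part (c): an adversarial order exploits skipped rounds

If $\lambda\ge1$, use part (a). Otherwise choose at least $(T-1-N)/2$ disjoint pairs of rounds $(t,t+1)$ with $\xi^t=0$. In each pair, present a new task twice. Its parameter starts in $[0,1]$.

If the parameter is at least $1/2$, use the losses $w$ and then $-w$. Otherwise use them in the opposite order. The first step moves the parameter by at least $1/2$. So the pair costs the learner at least $1/2$ and costs every comparator $0$. All other rounds use new tasks and zero loss.

### Part (d): each projection forgets

Let $n=N-1$, and assume $n\ge1$. If $\lambda T>\epsilon n/16$, part (a) proves the claim. So assume $\lambda T\le\epsilon n/16$. Note that $\epsilon<1$.

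**Step 1: The instance.** Take a star $x_1,\dots,x_T$, $f_0,\dots,f_T$ at scale $\epsilon$. Let $U$ be the uniform distribution on its tasks. Draw $m$ uniformly from $\{1,\dots,M\}$, and then draw independent *anchors* $y_1,\dots,y_m\sim U$ and fair signs $\sigma_1,\dots,\sigma_m$. Define
$$A(w)=\sum_{j\le m}\sigma_jw_{y_j},\qquad u\in\arg\max_{S^*}A,\qquad\mathrm{gap}(w)=A(u)-A(w).$$

Put $p=\epsilon/8$. Each round is independently of one of two kinds.

- With probability $p$ it is an *anchor round*. The task is $y_j$ for a uniform $j$, and the loss is $|w-u_{y_j}|$.
- Otherwise it is a *noise round*. The task is drawn from $U$, and the loss is $gw$ for a fresh fair sign $g$.

In rounds with $\xi^t=0$, replace the loss by zero. Given the initial draw, the tasks are i.i.d. Write $z_k$ and $g_k$ for the task and gradient in round $t_k$. Then $G^k=g_ke_{z_k}$, and round $t_{k+1}$ predicts with $v^k$.

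Noise rounds have zero expected regret against $u$, and anchor rounds have nonnegative regret. Since $\sum_j|v_{y_j}-u_{y_j}|\ge\mathrm{gap}(v)\ge0$ for $v\in S^*$,
$$\mathbf E[\text{regret}]\ge\frac pM\sum_{k=1}^n\mathbf E\,\mathrm{gap}(v^k).\tag{8}$$

**Step 2: The projection fits the noise.** If $t_k$ is a noise round with $z_k=x_i$ and $g_k(f_i-f_0)(x_i)<0$, put $u^k=f_i$. In all other cases put $u^k=f_0$. Conditional on a noise round,
$$\mathbf E[-g_ku^k_{z_k}]\ge\epsilon/2.$$

In a noise round, $i$ is uniform and independent of the earlier tasks. Averaged over the initial draw, each earlier task has law $U$. Also $\sum_j(f_i-f_0)(x_j)^2\le2$. Hence
$$\mathbf E\|u^k-f_0\|^2_{t_k}\le\lambda\big(1+2(t_k-1)/T\big)\le3\lambda.$$
Sum (7) with $a=f_0$ and $u=u^k$, and use (5):
$$\sum_{k\le n}\mathbf E\,g_k(v^k-u^k)_{z_k}\le2\lambda T\le\epsilon n/8.$$
An anchor round contributes at least $-1$ to the left side. Writing $\chi_k$ for the indicator of a noise round, we obtain
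$$\sum_{k\le n}\mathbf E[-\chi_kg_kv^k_{z_k}]\ge n\Big(\frac{(1-p)\epsilon}2-p-\frac\epsilon8\Big)\ge\frac{3\epsilon n}{16}.\tag{9}$$

**Step 3: It cannot also fit the anchors.** Since $v^k\in S^*$,
$$-g_kv^k_{z_k}\le\Big[\max_{w\in S^*}\big(A(w)-g_kw_{z_k}\big)-\max_{w\in S^*}A(w)\Big]+\mathrm{gap}(v^k).$$
Let $r(\cdot)$ be the Rademacher complexity of $F$ under $U$. In a noise round, $(z_k,-g_k)$ is one more independent signed sample. So the conditional expectation of the bracket is
$$\frac1M\sum_{m=1}^M\big(r(m+1)-r(m)\big)=\frac{r(M+1)-r(1)}M\le\frac{r(M)}M\le\frac\epsilon{16},$$
where the first inequality is subadditivity.

**Step 4: Combination.** Step 3 and (9) give $\sum_{k\le n}\mathbf E\,\mathrm{gap}(v^k)\ge\epsilon n/8$. By (8), the expected regret is at least $\epsilon^2n/(64M)$. Some outcome of the initial draw attains this bound. ∎

## F Proofs of Theorem 3 and the Corollaries

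**Theorem 3, sufficiency.** The stated rule has $\lambda=T^{-1/4}$ and $\kappa=T^{-3/4}$.

For (a), use a wide configuration with $B=\lceil T^{1/6}\rceil$. Theorem 1(a) gives
$$R_{\rm rand}=O\big(T^{11/12}\log T+T\,\mathrm{Rad}(B)/B\big)=o(T).\tag{10}$$

For (b), Lemma 5 gives $\mathrm{Rad}(n)=o(n)$. Theorem 1(b) then gives $\epsilon T+o(T)$ for every fixed $\epsilon$.

For (c), Theorem 1(c) gives $2^{-J}T+o(T)$ for every fixed $J$.

**Theorem 3, necessity.** Linear losses with fair signs force $R_{\rm rand}\ge\mathrm{Rad}(T)$ for any algorithm. This proves (a).

Next suppose $R_{\rm rand}=o(T)$ and $\mathfrak s(\epsilon)=\infty$. Then $\mathrm{Rad}(n)=o(n)$, so Theorem 2(d) applies with a fixed $M$ and gives $N=o(T)$. This proves (b).

Finally suppose $R_{\rm arb}=o(T)$. Theorem 2(c) gives $N=T-o(T)$. By (b) the star number is finite, and then by Lemma 4 the eluder dimension is finite. ∎

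**The table.** All the listed structures are broad.

- For a shared parameter, $\mathfrak e(\epsilon)\le1$.
- For monotone functions, $F-F$ contains the indicators of single points, so the eluder dimension is infinite. A star cannot have nine tasks whose $f_0$-values lie in an interval of length $\epsilon/2$. Otherwise the function attached to the middle task would differ from $f_0$ by more than $\epsilon/2$ at four others. So $\mathfrak s(\epsilon)\le8\lceil2/\epsilon\rceil$.
- $F_{\rm mean}$ contains $\frac12\mathbf 1$ and every $\frac12\mathbf 1+\frac14e_z$, so its star number is infinite. Cauchy–Schwarz gives $\mathrm{Rad}(n)\le\sqrt n/2$.
- For switching costs along a line, the unit steps $y$ give an infinite star on the tasks $(i,i+1)$. Costs are differences of monotone functions on pairs $i<j$ and vanish on the others, so $\mathrm{Rad}(n)=O(\sqrt n)$.
- The bounded hemimetrics contain $[\frac12,1]^X$, so their fat-shattering dimension is infinite.

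**Corollary 1.** For $N=T$ and large $T$, we have $\lambda T=T^{3/4}\le\epsilon(T-1)/16$. So the instance from the proof of Theorem 2(d) has regret $\Omega(T)$. No loss is replaced by zero, so its rounds are i.i.d. once the initial draw is fixed. The noise losses have mean zero, so $u$ minimizes the expected loss of every task. The upper bound is the Bernoulli version of (10). ∎

**Corollary 2.** Theorem 2(a) gives regret $\Omega(T\min(1,1/\eta))$. For a second bound, present a single task and use the paired losses from the proof of Theorem 2(c). Whatever the schedule, each pair costs at least $\min(1/2,\eta/\sqrt T)$. The larger of the two bounds is $\Omega(T^{3/4})$.

For the upper bound, apply Theorem 1(c) with $\varphi(\tau)=\tau\sqrt{(\log T)/T}$, $J=\lceil\log_2T\rceil$ and $\mathfrak e\le1$. ∎

## G Proof of Theorem 4

For the upper bound, apply Theorem 1(a) with $\varphi(\tau)=\tau\sqrt{B/T}$ and $\mathrm{Rad}(B)\le\sqrt B/2$.

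The structure is $\frac12$-broad, so Theorem 2(b) gives the lower bound $\Omega(\sqrt{TB})$. This settles the case $B>T/2$. It remains to prove $\Omega(T/\sqrt B)$ for $B\le T/2$.

Put $n=\lfloor T/B\rfloor-1$, so that $n\ge T/(3B)$. If $\lambda T>n\sqrt B/48$, Theorem 2(a) suffices. So assume $\lambda T\le n\sqrt B/48$.

**Step 1: The instance.** Take disjoint sets of tasks $H$ and $L$ with $|H|=B$ and $|L|=T$. Each task is uniform on $H$ with probability $p=1/72$, and uniform on $L$ otherwise. Within each complete block:

- the first visit to a task of $H$ has loss $-w$;
- the first visit to a task of $L$ has loss $gw$ for a fresh fair sign $g$.

All other losses are zero.

Let $h=\mathbf 1_H/\sqrt B$, $a=\frac34\mathbf 1$ and $u=a+h/4$. Write $v^k=c\mathbf 1+y$ as in the definition of $F_{\rm mean}$, and put
$$\Gamma_k=\langle h,u-v^k\rangle=\sqrt B\big(\tfrac34-c\big)+\big(\tfrac14-\langle h,y\rangle\big).$$
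Both terms are nonnegative. Also $\frac34-c\le\frac12$ and $\|y_L\|_2^2\le\frac1{16}-\langle h,y\rangle^2$. It follows that
$$\tfrac34-c\le\sqrt{\Gamma_k/2},\qquad\|y_L\|_2\le\sqrt{\Gamma_k/2}.\tag{11}$$

Each task of $H$ is visited in a block with the same probability, which is at least $p/2$. Tasks of $L$ contribute zero expected regret against $u$. Hence
$$\mathbf E[\text{regret}]\ge\frac p2\sqrt B\sum_{k=1}^n\mathbf E\Gamma_k.\tag{12}$$

**Step 2: The effective gradient.** Fix $k\le n$ and split $G^k=G_H+G_L$ by coordinates. If $z$ has $\nu_z\ge1$ visits in the block, then (2) gives $1\le|G^k_z|\le\nu_z$. The entries of $G_H$ are nonpositive. Given the tasks, the entries of $G_L$ have independent fair signs.

Since $\mathbf E\nu_z^2\le\mathbf E\nu_z+(\mathbf E\nu_z)^2$,
$$\mathbf E\|G_H\|_2^2\le2pB=B/36,\qquad\mathbf E\langle G_L,\mathbf 1\rangle^2=\mathbf E\|G_L\|_2^2\le2B.$$
Let $d\le B$ be the number of distinct tasks of $L$ in the block. Then $\mathbf Ed\ge(1-p)B/2\ge B/3$ and $\|G_L\|_2\ge d/\sqrt B$. So $\mathbf E\|G_L\|_2\ge\sqrt B/3$.

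**Step 3: Combination.** Let $u^k=a-G_L/(4\|G_L\|_2)\in S^*$, with $u^k=a$ if $G_L=0$. We have $(c-\frac34)\langle G_H,\mathbf 1\rangle\ge0$, so (11) gives
$$\langle G^k,v^k-u^k\rangle\ge\frac{\|G_L\|_2-\|G_H\|_2}4-\big(|\langle G_L,\mathbf 1\rangle|+\|G_L\|_2\big)\sqrt{\Gamma_k/2}.$$
By Step 2 and Cauchy–Schwarz, the right side has expectation at least $\sqrt B/24-2\sqrt{B\,\mathbf E\Gamma_k}$.

Given $z^t\in L$, the total count of that task has expectation at most $2$. Hence
$$\mathbf E\|u^k-a\|_{t_k}^2\le\frac\lambda{16}\,\mathbf E\sum_{t\in J_k:\,z^t\in L}\tau^{t_k}_{z^t}\le\frac{\lambda B}8.$$
Summing (7) and using (5),
$$\sum_{k\le n}\Big(\frac{\sqrt B}{24}-2\sqrt{B\,\mathbf E\Gamma_k}\Big)\le\lambda T\le\frac{n\sqrt B}{48}.$$
So the average of $\sqrt{\mathbf E\Gamma_k}$ is at least $1/96$, and therefore $\sum_{k\le n}\mathbf E\Gamma_k\ge n/96^2$. By (12), the expected regret is $\Omega(n\sqrt B)=\Omega(T/\sqrt B)$. ∎
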